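# The Lipschitz Margin of Constant-Gain Sampled-Data Observers for Kuramoto-Sivashinsky Systems with One Non-Local Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear Kuramoto-Sivashinsky equation with anti-diffusion coefficient $q$, perturbed by a known pointwise Lipschitz nonlinearity and observed through one sampled non-local output. We ask for the largest Lipschitz constant up to which a robust exponential observer always exists. For constant-gain observers, including those with an inter-sample predictor, this margin is at most $\exp(-0.22\sqrt q)$ for large $q$, whatever the output kernel. For a fixed continuous kernel without zeros, whose cosine coefficients are non-zero and decay subexponentially, we find the exact exponent. The margin is $\exp(-(\kappa+o(1))\sqrt q)$, with an explicit $\kappa\approx0.607$, as $q\to\infty$ with eigenvalue gaps at least one. The loss is caused by the structure of the observer: with arbitrary observers and the best kernel, the margin is of order $q/\log q$ for most large $q$.

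## 1. Introduction

Sampled-data observers for Partial Differential Equations (PDEs) usually consist of a copy of the plant and an innovation term multiplied by a constant gain. Between samples the innovation is held constant, damped exponentially [5], or generated by an inter-sample predictor [3,4]. The predictor design was extended to semilinear parabolic PDEs in [2], and to Linear Kuramoto-Sivashinsky (LK-S) systems with one non-local output in [1]. The conclusion of [1] observes that the design survives the addition of a nonlinearity with a sufficiently small Lipschitz constant. The present paper determines how small that constant has to be.

The available results are of two kinds. Those of the first kind fix the sensors and give sufficient conditions, by small-gain arguments [1,2] or, for the linear equation with point measurement, by Linear Matrix Inequalities [6]. Those of the second kind obtain stronger conclusions from richer measurements: many point sensors [7], a sensor configuration chosen according to the Lipschitz constant [8], or measurement on a subdomain [9]. It is also known that one input or output fails at the critical values $q=(n^2+m^2)\pi^2$, $n\ne m$; see [1,10]. For finite-dimensional systems, the relation between admissible Lipschitz constants and the distance to unobservability was studied in [11] and re-examined in [12]. We know of no earlier upper bound, valid for all gains, on the Lipschitz constant that a Kuramoto-Sivashinsky observer tolerates away from the critical values.

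We prove the following for large $q$.

(i) For every kernel, constant-gain observers tolerate only Lipschitz constants that are exponentially small in $\sqrt q$ (Theorem 2).

(ii) For fixed kernels satisfying Assumptions (K1) and (K2) below, and away from the critical values, the exact exponent is given by an explicit integral. The observer of [1] attains it (Theorem 1).

(iii) For observers of arbitrary structure and the best kernel, the margin is of order $q/\log q$ for most $q$ (Theorems 3 and 4).

The exponent comes from the Blaschke product of the unstable eigenvalues, as in the classical sensitivity bounds [13,14]. Those bounds show that certain transfer functions are large. They do not produce a destabilizing pointwise nonlinearity, whose linearizations are only multiplications by real functions. The main work here is to destabilize every gain within this narrow class.

**Notation.** We write $u[t]=u(t,\cdot)$. The norms of $L^2(0,1)$, $L^1(0,1)$ and $L^\infty(0,1)$ are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We set $\langle u,v\rangle=\int_0^1uv\,dx$, without conjugation for complex functions. We put $\phi_0=1$, $\phi_n=\sqrt2\cos(n\pi x)$ for $n\ge1$, $\lambda_n=n^2\pi^2$, and $h_n=\langle h,\phi_n\rangle$. The set of real cosine polynomials $V$ with $\|V\|_\infty\le\eta$ is denoted by $\mathcal V_\eta$. By Fejér's theorem, $\sup_{V\in\mathcal V_1}\langle F,V\rangle=\|F\|_1$ for real $F\in L^1(0,1)$.

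## 2. System Description and Assumptions

We study the system

$$u_t=-u_{xxxx}-qu_{xx}+g(u)+f,\qquad u_x=u_{xxx}=0\ \text{ at }x=0,1, \tag{1}$$

$$y_j=\langle c,u[t_j]\rangle+\xi_j . \tag{2}$$

Here $q>0$, $c\in L^2(0,1)$, the input $f\in C^1(\mathbb R_+;L^2(0,1))$ is known, $g:\mathbb R\to\mathbb R$ is known and globally Lipschitz, and $\xi_j$ is measurement noise. Solutions are mild solutions in $L^2(0,1)$. The sampling times satisfy $0=t_0<t_1<\dots$ and $t_j\to\infty$.

Let $Au=-u''''-qu''$ on the space $X$ of $H^4$ functions satisfying the boundary conditions. Then $A\phi_n=\mu_n\phi_n$, where

$$\mu_n=\lambda_n(q-\lambda_n)=q^2\mu(n\pi/\sqrt q),\qquad \mu(x)=x^2(1-x^2).$$

The minimal eigenvalue gap is

$$\Delta=\Delta(q)=\min_{n>m\ge0}(\lambda_n-\lambda_m)\,|q-\lambda_n-\lambda_m| . \tag{3}$$

It vanishes exactly at the critical values, and $\Delta\ge1$ whenever $\operatorname{dist}(q,\pi^2\mathbb Z)\ge\pi^{-2}$.

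An *observer* is a rule that computes $\hat u[t]$ from an initial guess $\hat u_0$, the input $f$, and the pairs $(t_j,y_j)$ with $t_j\le t$. We require the $L^2$ estimate of [1].

**(P)** *There exist $T,M,\sigma,\gamma>0$ such that, for all $u_0,\hat u_0,f,\xi$ and all schedules with $t_{j+1}-t_j\le T$,*

$$\|\hat u[t]-u[t]\|\le Me^{-\sigma t}\|\hat u_0-u_0\|+\gamma\max_{t_j\le t}|\xi_j|,\qquad t\ge0 .$$

A *constant-gain observer* has the form

$$\hat u_t=A\hat u+g(\hat u)+f+\Theta(t-t_j)\big(\langle c,\hat u[t_j]\rangle-y_j\big)\varphi,\qquad t\in[t_j,t_{j+1}), \tag{4}$$

where $\varphi\in L^2(0,1)$ and $\Theta$ is continuous with $\Theta(0)=1$. The zero-order hold corresponds to $\Theta=1$.

The observer of [1] is also of this form. Let $G$ be the orthogonal projection on $\phi_0,\dots,\phi_N$, and let $\varphi=\sum_{n\le N}L_n\phi_n$. With the nonlinearity included as in [2], that observer injects $(\langle Gc,\hat u\rangle-w)\varphi$, where

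$$\dot w=\langle Gc,A\hat u+g(\hat u)+f\rangle-r(w-\langle Gc,\hat u\rangle),\qquad w(t_j)=y_j+\langle (G-I)c,\hat u[t_j]\rangle .$$

The innovation $z=\langle Gc,\hat u\rangle-w$ satisfies $\dot z=(\langle c,\varphi\rangle-r)z$ and $z(t_j)=\langle c,\hat u[t_j]\rangle-y_j$. This is (4) with $\Theta(t)=\exp((\langle c,\varphi\rangle-r)t)$; compare [3,5].

The *constant-gain margin* $\ell_{\rm cg}(q,c)$ is the supremum of those $\ell$ such that every $g$ with Lipschitz constant at most $\ell$ admits an observer (4) with property (P). The design may depend on $g$. The margin $\ell_{\rm any}(q,c)$ is defined in the same way with arbitrary observers. The supremum of the empty set is taken to be $0$.

The exact exponent uses two assumptions on a kernel that does not depend on $q$.

**(K1)** *The kernel $c$ is continuous and has no zeros in $[0,1]$.*

**(K2)** *All $c_n$ are non-zero, and $n^{-1}\log|c_n|\to0$.*

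## 3. Constant-Gain Observers

Define

$$\kappa=\frac1\pi\int_0^1\log\frac{1+4x^2(1-x^2)}{(1-2x^2)^2}\,dx\approx0.607 . \tag{5}$$

**Theorem 1.**

*(a) Suppose that (K1) holds and let $0<\kappa'<\kappa$. For all sufficiently large $q$ and all $\ell>\exp(-\kappa'\sqrt q)$, no observer (4) has property (P) for $g(u)=\ell\sin u$.*

*(b) Suppose that (K2) holds, let $\kappa'>\kappa$, and let $q$ be sufficiently large with $\Delta(q)\ge1$. Let $N$ be the largest index with $\mu_N\ge0$, and set*

$$L_n=-\frac{2\mu_n+1}{c_n}\prod_{m\le N,\ m\ne n}\frac{\mu_n+\mu_m+1}{\mu_n-\mu_m},\qquad n=0,\dots,N. \tag{6}$$

*Then the observer of [1] with these gains and any $r\in\mathbb R$ has property (P) for every $g$ with Lipschitz constant at most $\exp(-\kappa'\sqrt q)$.*

*Consequently, under (K1) and (K2),*

$$\ell_{\rm cg}(q,c)=\exp\big(-(\kappa+o(1))\sqrt q\big)\qquad\text{as }q\to\infty\text{ with }\Delta(q)\ge1 .$$

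The next result shows that no choice of the sensor removes the exponential loss.

**Theorem 2.** *There is an absolute constant $q_0$ with the following property. If $q\ge q_0$, $c\in L^2(0,1)$ and $\ell>\exp(-0.22\sqrt q)$, then no observer (4) has property (P) for $g(u)=\ell\sin u$.*

**Remarks on Theorems 1 and 2.**

**(a)** The negative statements do not reflect the conservatism of a stability test. For each gain, the proofs produce a smooth steady state at which the linearized error equation with continuous measurement is not exponentially stable. Neither the number of modes, nor the parameter $r$, nor faster sampling can help.

**(b)** The plant has about $\sqrt q/\pi$ unstable modes. In the setting of Theorem 1, each of them costs asymptotically a factor $e^{\pi\kappa}\approx6.7$ in the admissible Lipschitz constant.

**(c)** The results are asymptotic in $q$. We do not claim that $0.22$ is optimal, and Theorem 1(b) does not optimize the sampling bound $T$.

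## 4. Observers of Arbitrary Structure

For $c\ne0$ put $\bar c=\max_n|c_n|$ and $\theta=\min_{\mu_n\ge0}|c_n|/\bar c$.

**Theorem 3.**

*(a) If the Lipschitz constant of $g$ is smaller than $\theta\Delta/4$, then there is an observer with property (P) for $T=\min\{1,\bar c/(\Delta\|c\|)\}$.*

*(b) If $\Delta\le q/50$ and $\ell>6\Delta$, then for no $c\in L^2(0,1)$ does an observer with property (P) exist for $g(u)=\ell\sin u$.*

Part (a) is included to show that the obstruction of Section 3 belongs to the structure (4). Its proof combines three known tools: moving horizons [15], iterated least squares with a Carleman weight [16], and a weighted estimate of Agmon-Nirenberg type [17]. Part (b) uses the sign change of a real eigenvector around a conical intersection [18].

The kernel $c=\sum_{\mu_n\ge0}\phi_n$ has $\theta=1$. Hence

$$\Delta/4\le\sup_c\ell_{\rm any}(q,c)\le6\Delta\qquad\text{whenever }\Delta\le q/50 .$$

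By (3), the size of $\Delta$ is a question about lattice points near a circle.

**Theorem 4.** *There is an absolute constant $C$ such that, for every fixed $K\ge1$, the inequalities*

$$\frac{q}{K\log q}\le\Delta(q)\le\frac{Kq}{\log q}$$

*hold for all $q\in[Q,2Q]$ outside a set of measure at most $(C/K+o(1))Q$, as $Q\to\infty$.*

Thus, for most large $q$ in this sense, the best kernel gives $\ell_{\rm any}$ of order $q/\log q$, while every kernel gives $\ell_{\rm cg}\le\exp(-0.22\sqrt q)$.

**Example 1.** Let $c(x)=e^x$ and $q=\pi^2(j+1/2)$ with $j$ a positive integer. Then $c_0=e-1$ and $c_n=\sqrt2((-1)^ne-1)/(1+\lambda_n)$ for $n\ge1$. Assumptions (K1) and (K2) hold, $\Delta\ge\pi^4/2$, and $\theta\ge1/(1+q)$. For this one sensor,

$$\ell_{\rm cg}=\exp\big(-(\kappa+o(1))\sqrt q\big),\qquad \ell_{\rm any}\ge\frac{\pi^4}{8(1+q)} .$$

## 5. Proofs

For a real cosine polynomial $V$, let $\nu_k$ and $\psi_k$ be the eigenvalues and real orthonormal eigenfunctions of $A+V$. By the min-max principle we can label them so that $|\nu_k-\mu_k|\le\|V\|_\infty$. Put $R_V(s)=(s-A-V)^{-1}$, $R=R_0$, and

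$$D_V(s)=1-\langle c,R_V(s)\varphi\rangle=1-\sum_k\frac{\rho_k}{s-\nu_k},\qquad \rho_k=\langle c,\psi_k\rangle\langle\varphi,\psi_k\rangle .$$

**Lemma 1.** *Let $g(u)=\ell\sin u$ and $V\in\mathcal V_\eta$, where $0\le\eta<\ell$.*

*(i) If (4) has property (P), then every $\nu_k\ge0$ is simple with $\rho_k\neq0$, and $D_V$ has no zeros in $\operatorname{Re}s\ge0$.*

*(ii) If some observer has property (P), then $A+V$ has no eigenfunction orthogonal to $c$ with a non-negative eigenvalue.*

**Proof.** The function $u^*=\arccos(V/\ell)$ belongs to $X$. It is a steady state for $f=-Au^*-g(u^*)$. The maps $e\mapsto(g(u^*+\varepsilon e)-g(u^*))/\varepsilon$ are $\ell$-Lipschitz on $L^2$ and converge pointwise to $e\mapsto Ve$. By Gronwall's lemma, deviations from $u^*$ divided by $\varepsilon$ converge, on bounded time intervals, to solutions of the linearized equations.

(i) Apply (P) with $u=u^*$, $\hat u_0=u^*+\varepsilon e_0$, $\xi=0$ and $t_j=jh$. Let $\varepsilon\to0$ and then $h\to0$. It follows that $A+V+\varphi\langle c,\cdot\rangle$ generates an exponentially stable semigroup, so it has no spectrum in $\operatorname{Re}s\ge0$.

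If $\nu_k$ is multiple or $\rho_k=0$, then some corresponding eigenfunction is orthogonal to $c$ or to $\varphi$. In that case $\nu_k$ belongs to this spectrum. If $D_V(s)=0$ and $s$ is not one of the $\nu_k$, then $R_V(s)\varphi$ is an eigenvector with eigenvalue $s$. This proves (i).

(ii) Suppose that $\psi$ is such an eigenfunction, with eigenvalue $\nu\ge0$. Let $u^\varepsilon$ start at $u^*+\varepsilon\psi$. Give the observer the guess $u^*$ and exact samples of $u^*$. By (P), it returns $u^*$.

The same data are samples of $u^\varepsilon$ with noise $\langle c,u^*-u^\varepsilon[t_j]\rangle$. Apply (P) to $u^\varepsilon$, divide by $\varepsilon$, and let $\varepsilon\to0$. We get $e^{\nu t}\le Me^{-\sigma t}$ for all $t$, which is impossible. ◁

In the proofs of Theorems 1 and 2, $q$ is large and $C$ denotes constants independent of $q,\varphi,V$. In the proof of Theorem 2 they are also independent of $c$. Define

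$$\bar h=R(q^2)h,\qquad \mathcal N(h)=\|\bar h\|_1 .$$

Since $\sum_k(q^2-\mu_k)^{-1}\le C$, the operator $R(q^2)$ maps $L^1$ to $L^\infty$ with norm at most $C$. Define also

$$\Gamma(z)=\frac1\pi\int_0^1\log\left|\frac{z+\mu(x)}{z-\mu(x)}\right|dx,\qquad\operatorname{Re}z\ge0 .$$

Factoring the two quartics in $x$ shows that $\Gamma$ is continuous. It vanishes on the imaginary axis and at infinity, and $\Gamma(1/4)=\kappa$.

**Proof of Theorem 1(a).** Put $\eta=\exp(-\kappa'\sqrt q)$. Suppose that the claim fails along a sequence $q\to\infty$. For these $q$ there is a gain $\varphi\ne0$ for which the conclusion of Lemma 1(i) holds for all $V\in\mathcal V_\eta$. Write $\mathcal N=\mathcal N(\varphi)$.

*Step 1: upper bounds.* Let $\Omega$ be the set of $s$ with $|s|\le2q^3$ and distance at least $1$ from all $\mu_k$. For $s\in\Omega$ and $V\in\mathcal V_\eta$, the operator $R_V(s)$ has norm at most $2$ on $L^2$. The identity

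$$(q^2-A)R_V(s)=I+(q^2-s+V)R_V(s)$$

gives first $\|R_V(s)h\|_\infty\le q^C\|h\|$, and then $\|(q^2-A)R_V(s)h\|_\infty\le q^C\|h\|_\infty$. Since $\langle h,R_V(s)\varphi\rangle=\langle(q^2-A)R_V(s)h,\bar\varphi\rangle$, we obtain

$$\|R_V(s)c\|_\infty\le q^C,\qquad\|R_V(s)\varphi\|_1\le q^C\mathcal N,\qquad|D_V(s)-1|\le q^C\mathcal N . \tag{7}$$

Choose $s_0\in[1,q]\cap\Omega$. The rectangle

$$\mathcal Q=\{s_0\le\operatorname{Re}s\le q^3,\ |\operatorname{Im}s|\le q^3\}$$

has its boundary in $\Omega$. It contains poles of $D_0$ and no zeros. By the argument principle, $|D_0-1|\ge1$ somewhere on $\partial\mathcal Q$. Hence $\mathcal N\ge q^{-C}$, and

$$|D_V(s)|\le q^C\mathcal N\qquad(s\in\Omega). \tag{8}$$

*Step 2: a real perturbation that moves $D_V$ everywhere.* The operator $q^2R(q^2)$ has multiplier $(1-x^2+x^4)^{-1}$ at $x=n\pi/\sqrt q$. It therefore convolves the even $2$-periodic extension of a function with an approximate identity, and $q^2\bar c_q\to c$ uniformly, where $\bar c_q=R(q^2)c$. By (K1) there is $W\in\mathcal V_1$ with

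$$\langle\bar c_q,W\bar\varphi\rangle\ge\tfrac12\|\bar c_q\bar\varphi\|_1\ge\frac{\min|c|}{4q^2}\,\mathcal N .$$

For $t,t'\in[-\eta,\eta]$, the resolvent identity gives

$$D_{t'W}-D_{tW}=(t-t')\,d,\qquad d(s)=\langle R_{t'W}(s)c,\,WR_{tW}(s)\varphi\rangle .$$

By (7), $|d|\le q^C\mathcal N$ on $\Omega$. The resolvent identity also gives $d(q^2)=\langle\bar c_q,W\bar\varphi\rangle+O(\eta q^C\mathcal N)$. Thus $|d(q^2)|\ge q^{-3}\mathcal N$.

Let $\mathcal S=\{\operatorname{Re}z>0\}\setminus(0,1/4]$, and fix a closed disc $\mathcal D\subset\mathcal S$. Apply the two-constants theorem [19] to $d(q^2z)$ in a fixed domain that is relatively compact in $\mathcal S$ and contains $\mathcal D$ and $1$. We obtain a constant $C_{\mathcal D}$ such that

$$\max_{z\in\mathcal D}\big|D_{t'W}(q^2z)-D_{tW}(q^2z)\big|\ge|t-t'|\,q^{-C_{\mathcal D}}\mathcal N . \tag{9}$$

*Step 3: passage to the limit.* Let $B_V(s)=\prod_{\nu_k>0}(s-\nu_k)/(s+\nu_k)$. Convergence of Riemann sums gives

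$$q^{-1/2}\log|B_V(q^2z)|\to-\Gamma(z) \tag{10}$$

locally uniformly in $\mathcal S$ and uniformly in $V\in\mathcal V_\eta$.

By Lemma 1(i), $B_VD_V$ is holomorphic and has no zeros in $\operatorname{Re}s>0$. For $i=1,2,\dots$ put $V_i=(\eta/i)W$ and

$$U_{q,i}(z)=q^{-1/2}\log\big(|B_{V_i}D_{V_i}|(q^2z)/\mathcal N\big).$$

These functions are harmonic in $\operatorname{Re}z>0$. By (8) and the maximum principle on $\mathcal Q$, they are at most $o(1)$ on compact sets.

Harnack's compactness theorem [19] and a diagonal argument give a subsequence of $q$ along which $U_{q,i}\to U_i$ locally uniformly for every $i$. Each $U_i$ is non-positive and harmonic, or identically $-\infty$. Along a subsequence of $i$, the $U_i$ converge locally uniformly to a function $U$ of the same type. By (8) and (10),

$$U\le-\Gamma\quad\text{in }\mathcal S . \tag{11}$$

We claim that $U\ge-\kappa'-\Gamma$ in $\mathcal S$. Otherwise there are a disc $\mathcal D\subset\mathcal S$, a number $\varepsilon>0$ and two indices $i\ne j$ such that $U_i,U_j\le-\kappa'-\Gamma-2\varepsilon$ on $\mathcal D$. By (10), for large $q$,

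$$|D_{V_i}|,\ |D_{V_j}|\le\eta\,e^{-\varepsilon\sqrt q}\mathcal N\quad\text{on }q^2\mathcal D .$$

This contradicts (9), because $|t-t'|=\eta\,|1/i-1/j|$.

Thus $U$ is harmonic, and by continuity $U\ge-\kappa'-\Gamma$ in the whole half-plane. Since $\Gamma$ vanishes on the boundary and at infinity, the minimum principle gives $U\ge-\kappa'$. With (11), this yields $\Gamma\le\kappa'$ in $\mathcal S$. Letting $z\downarrow1/4$ gives $\kappa\le\kappa'$, a contradiction. ◁

**Proof of Theorem 1(b).**

*Step 1: size of the gain.* For $z\in[0,1/4]$ we can write $z-\mu(x)=(x^2-a^2)(x^2-b^2)$ with $a,b\in[0,1]$ and $a^2+b^2=1$. The integral

$$\int_0^1\log|x^2-a^2|\,dx=-2+\sum_{j\ge1}\frac{a^{2j}}{j(2j-1)}$$

is convex in $a^2$. Hence $\int_0^1\log|z-\mu|\,dx$ is smallest at $a=b$, that is, at $z=1/4$. Since $\int_0^1\log(z+\mu)\,dx$ increases with $z$, we have $\Gamma\le\kappa$ on $[0,1/4]$.

Put $x_m=m\pi/\sqrt q$ and $z=\mu(x_n)$. In the product in (6), set aside the indices $m$ for which $x_m$ lies within one grid step of one of the roots $\pm a,\pm b$. Their number is bounded, and each of their factors has modulus at most $q^2$ because $\Delta\ge1$.

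For each root $w$, monotonicity on either side of $w$ bounds the remaining sum of $-\log|x_m-w|$ by

$$-\frac{\sqrt q}{\pi}\int_0^1\log|x-w|\,dx+O(\log q).$$

For the numerators, bound $\log(z+\mu(x_m)+q^{-2})$ by $\log(z+\mu(x_m)+\varepsilon)$, use Riemann sums, and then let $\varepsilon\to0$. Uniformly in $n$, the logarithm of the modulus of the product is at most $(\Gamma(z)+o(1))\sqrt q$. By (K2),

$$\|\varphi\|\le\exp\big((\kappa+o(1))\sqrt q\big). \tag{12}$$

*Step 2: continuous measurement.* The gains (6) are the classical mirror-image placement:

$$D_0(s)=\prod_{n\le N}\frac{s+\mu_n+1}{s-\mu_n}.$$

Since $\mu_0=0$ and $\Delta\ge1$, we have $\mu_n\le-1$ for $n>N$. The operator $A_L=A+\varphi\langle c,\cdot\rangle$ is block triangular, generates an analytic semigroup, and has spectrum in $(-\infty,-1]$.

On the line $\operatorname{Re}s=-1/2$ we have $|D_0|=1$ and $\|R(s)\|\le2$. The formula

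$$(s-A_L)^{-1}=R(s)+D_0(s)^{-1}R(s)\varphi\,\langle c,R(s)\,\cdot\rangle$$

bounds this resolvent there by $\gamma_0=2+4\|c\|\|\varphi\|$. By (12), $\ell=\exp(-\kappa'\sqrt q)$ satisfies $\ell\gamma_0<1$ for large $q$.

For the rest of the proof $q$ is fixed and constants may depend on it. Let $\dot e=(A_L+V)e$, with $V(t,x)$ measurable and $|V|\le\ell$. Plancherel's theorem gives, for every $\tau>0$,

$$\|e^{t/2}e\|_{L^2(0,\tau;L^2)}\le C\|e[0]\|+\ell\gamma_0\|e^{t/2}e\|_{L^2(0,\tau;L^2)} .$$

Variation of constants and the Cauchy-Schwarz inequality then bound the evolution operator from time $s$ to time $t$ by $M_0e^{-(t-s)/2}$, with $M_0$ independent of $V$.

*Step 3: sampling.* Let $e=\hat u-u$, and let $V$ be the difference quotient of $g$ between $\hat u$ and $u$. Then

$$\dot e=(A_L+V)e+\zeta(t)\varphi,\qquad\zeta(t)=\Theta(t-t_j)\big(\langle c,e[t_j]\rangle-\xi_j\big)-\langle c,e[t]\rangle .$$

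For $T\le1$, Gronwall's lemma gives $\|e[t]-e^{A(t-t_j)}e[t_j]\|\le CT(\|e[t_j]\|+|\xi_j|)$. Also $e^{Ah}c\to c$ as $h\to0$. Hence

$$|\zeta(t)|\le\varepsilon(T)\|e[t_j]\|+C|\xi_j|,\qquad\varepsilon(T)\to0\text{ as }T\to0 .$$

The function $\Xi(t)=\sup_{s\le t}e^{s/4}\|e[s]\|$ therefore satisfies

$$\Xi(t)\le M_0\|e[0]\|+C\varepsilon(T)\Xi(t)+Ce^{t/4}\max_{t_j\le t}|\xi_j| .$$

For small $T$ this is (P), with $\sigma=1/4$. ◁

**Proof of Theorem 2.** Put $\eta=\exp(-0.22\sqrt q)$ and suppose that (4) has property (P). Lemma 1(i) applies to all $V\in\mathcal V_\eta$. In particular, $c$ and $\varphi$ are non-zero. We show that stability forces the residues $\rho_m$ of certain *stable* modes to be exponentially small, and that a small $V$ destroys this smallness.

Call $m$ *admissible* if $\lambda_m=q+\beta_m^2$ with $0.45\sqrt q\le\beta_m\le0.452\sqrt q$. For such $m$ we have $0<-\mu_m\le0.247q^2$. Moreover, $|\mu_m-\mu_k|\ge\beta_m^2|\lambda_m-\lambda_k|$, so

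$$\sum_{k\ne m}|\mu_m-\mu_k|^{-1}\le 2/q . \tag{13}$$

*Step 1: stability makes $\rho_m$ small.* Define

$$p_V(s)=(s-\nu_0)\prod_{k\ge1}\frac{s-\nu_k}{\lambda_k^2},\qquad\chi=p_VD_V .$$

Since $\sum|\rho_k|<\infty$, the function $\chi$ is real entire of order at most $1/4$. By Lemma 1(i), it has no zeros in $\operatorname{Re}s\ge0$.

Hadamard's theorem writes $\chi/\chi(0)$ as a product of linear and quadratic polynomials with non-negative coefficients. Hence $|\chi(s)|\le|\chi(s')|$ whenever $|s|\le s'$. The largest eigenvalue $\nu_*$ is at least $q^2/4-Cq$, so it exceeds $|\nu_m|$ for admissible $m$. Evaluating $\chi$ at these two points gives

$$|\rho_m\,p_V'(\nu_m)|\le|\rho_*\,p_V'(\nu_*)| . \tag{14}$$

Euler's product for the sine gives

$$p_0(s)=\zeta_1\zeta_2\sin\zeta_1\sin\zeta_2,\qquad\zeta_1^2+\zeta_2^2=q,\qquad\zeta_1^2\zeta_2^2=s .$$

At $s=q^2/4+2$ we have $\zeta_{1,2}^2=q/2\pm i\sqrt2$. Since $0\le\nu_*-\nu_k\le q^2/4+2-\mu_k$, comparison of the products gives

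$$|p_V'(\nu_*)|\le p_0(q^2/4+2)\le Cq .$$

At $s=\mu_m$ we have $\zeta_1=m\pi$ and $\zeta_2=i\beta_m$. By (13),

$$|p_V'(\nu_m)|\ge\tfrac12|p_0'(\mu_m)|=\frac{\beta_m\sinh\beta_m}{4(2\lambda_m-q)} .$$

For the top eigenfunction, $(q^2-A)\psi_*=(q^2-\nu_*+V)\psi_*$. This gives $\|\psi_*\|_\infty\le Cq^2$, and then

$$|\langle h,\psi_*\rangle|=|\langle\bar h,(q^2-A)\psi_*\rangle|\le Cq^4\mathcal N(h).$$

Inserting these bounds in (14), we find for all admissible $m$ and all $V\in\mathcal V_\eta$

$$|\rho_m|\le q^{10}e^{-0.45\sqrt q}\,\mathcal N(c)\,\mathcal N(\varphi). \tag{15}$$

*Step 2: choice of the mode.* For real $h\in L^2$ and admissible $m$, put

$$h^{(m)}=\sum_{k\ne m}\frac{h_k\phi_k}{\mu_m-\mu_k},\qquad Z_m(h)=|h_m|+\|\phi_mh^{(m)}\|_1 .$$

For $k\ne m$, the $k$th coefficient of $h^{(m)}-\bar h$ equals

$$\bar h_k\,\frac{q^2-\mu_m}{\mu_m-\mu_k}=h^{(m)}_k\,\frac{q^2-\mu_m}{q^2-\mu_k}.$$

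Using (13) and $\sum_k(q^2-\mu_k)^{-1}\le C$, we get

$$|h_m|+\|h^{(m)}-\bar h\|_\infty\le Cq^2\mathcal N(h),\qquad\mathcal N(h)\le Cq^2\big(|h_m|+\|h^{(m)}\|_1\big). \tag{16}$$

Choose three admissible indices of the form $4j+1$, $4j+2$, $4j+4$, and let $m,m'$ be two of them. They contain different powers of $2$, so the zeros of $\phi_m$ and $\phi_{m'}$ are at least $1/(2mm')$ apart. The set $E=\{|\phi_m|<q^{-5}\}$ therefore has measure at most $Cq^{-5}$, and $|\phi_{m'}|\ge q^{-5}$ on $E$.

Split the integral of $|h^{(m)}|$ over $E$ and its complement. On $E$, replace $h^{(m)}$ by $h^{(m')}$ using (16). This gives

$$\|h^{(m)}\|_1\le q^5\big(Z_m(h)+Z_{m'}(h)\big)+Cq^{-3}\mathcal N(h).$$

The second inequality in (16) now yields $\max\{Z_m(h),Z_{m'}(h)\}\ge q^{-8}\mathcal N(h)$. Thus, for a given $h$, at most one of the three indices violates $Z_m(h)\ge q^{-8}\mathcal N(h)$. Fix an index $m$ for which this inequality holds for both $h=c$ and $h=\varphi$.

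*Step 3: choice of $V$.* Choose the sign of $\psi_m$ so that $a=\langle\psi_m,\phi_m\rangle\ge0$. We have

$$(\mu_m-A)\psi_m=F,\qquad F=(V+\mu_m-\nu_m)\psi_m,\qquad\|F\|\le2\eta .$$

By (13), $\|\psi_m-\phi_m\|_\infty\le C\eta$ and $1-a\le C\eta^2$. Also $\langle h,\psi_m\rangle=ah_m+\langle h^{(m)},F\rangle$ and $\langle h^{(m)},\phi_m\rangle=0$. With (16), this gives

$$\langle h,\psi_m\rangle=\Lambda_h(V)+O(\eta^2q^2\mathcal N(h)),\qquad\Lambda_h(V)=h_m+\langle\phi_mh^{(m)},V\rangle .$$

The map $\Lambda_h$ is affine, and $\sup_{\mathcal V_\eta}|\Lambda_h|\ge\eta Z_m(h)$. Choose $V_1,V_2\in\mathcal V_\eta$ with

$$|\Lambda_c(V_1)|\ge\tfrac34\eta Z_m(c),\qquad|\Lambda_\varphi(V_2)|\ge\tfrac34\eta Z_m(\varphi).$$

One of $V_1$, $V_2$, $(V_1+V_2)/2$ satisfies $|\Lambda_h|\ge\frac14\eta Z_m(h)$ for both $h=c$ and $h=\varphi$. Indeed, if the first two fail, the triangle inequality shows that the third succeeds. For this $V$,

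$$|\rho_m|\ge q^{-17}e^{-0.44\sqrt q}\,\mathcal N(c)\,\mathcal N(\varphi).$$

This contradicts (15) for large $q$. ◁

**Proof of Theorem 3(a).** Let $\ell<\theta\Delta/4$ be a Lipschitz constant of $g$. Put $b=\Delta/2$ and $J=\Delta/\bar c$.

*Step 1: a stationary inequality.* Let $s\ge-b$ and $v\in X$, and put $D=\|(A-s)v\|$. Since $\mu_0=0$, an eigenvalue $\mu_n$ nearest to $s$ can be chosen non-negative. The eigenvalues are $\Delta$-separated, so

$$|s-\mu_m|\ge\Delta/2\quad(m\ne n),\qquad\sum_{m\ne n}(s-\mu_m)^{-2}\le\pi^2/\Delta^2 .$$

Therefore

$$\sum_{m\ne n}v_m^2\le4D^2/\Delta^2,\qquad\theta|v_n|\le|\langle c,v\rangle|/\bar c+\pi D/\Delta .$$

Using $(x+\pi y)^2\le6x^2+12y^2$, we obtain

$$(\theta\Delta/4)^2\|v\|^2\le\|(A-s)v\|^2+J^2\langle c,v\rangle^2 . \tag{17}$$

*Step 2: a weighted estimate.* Fix $\ell_1\in(\ell,\theta\Delta/4)$. Let $\varepsilon>0$ satisfy $\varepsilon\le\min\{1,\,b/2,\,(\theta\Delta/4)^2-\ell_1^2\}$, and set

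$$s(t)=\varepsilon t-b,\qquad\omega(t)=e^{bt-\varepsilon t^2/2},\qquad t^*=b/\varepsilon,\qquad\tau=(b+q^2/4)/\varepsilon .$$

Consider a time window of length $\tau$, shifted to $[0,\tau]$, with sampling times $\tau_j$. Let $h_j$ be the length of the set of points of the window whose nearest sample in the window is $\tau_j$. These points lie within distance $T$ of $\tau_j$.

On the space $\mathcal W$ of $e\in H^1(0,\tau;L^2)\cap L^2(0,\tau;X)$ with $e[0]=0$, define the Hilbert norm

$$\|e\|_{\mathcal W}^2=\int_0^\tau\omega^2\|\dot e-Ae\|^2dt+2J^2\sum_jh_j\,\omega(\tau_j)^2\langle c,e[\tau_j]\rangle^2 . \tag{18}$$

With $z=\omega e$ we have $\omega(\dot e-Ae)=\dot z-(A-s)z$. Expand the square and integrate the cross term by parts. The boundary term is non-negative because $s(\tau)=q^2/4$. The integral in (18) is therefore at least

$$\int_0^\tau\big(\|\dot z\|^2+\|(A-s)z\|^2-\varepsilon\|z\|^2\big)dt .$$

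Poincaré's inequality around each sample gives

$$\int_0^\tau\langle c,z\rangle^2dt\le2\sum_jh_j\langle c,z[\tau_j]\rangle^2+T^2\|c\|^2\int_0^\tau\|\dot z\|^2dt .$$

Since $JT\|c\|\le1$, inequality (17) yields

$$\ell_1\|\omega e\|_{L^2(0,\tau;L^2)}\le\|e\|_{\mathcal W}. \tag{19}$$

*Step 3: one update.* Given an estimate $a$ of $u[0]$, let $v$ solve (1) with $v[0]=a$. Put $e_0=0$, and let $e_{i+1}\in\mathcal W$ minimize the quadratic functional

$$\int_0^\tau\omega^2\|\dot e-Ae-g(v+e_i)+g(v)\|^2dt+2J^2\sum_jh_j\,\omega(\tau_j)^2\big(\langle c,(v+e)[\tau_j]\rangle-y_j\big)^2,$$

where $y_j$ is the measurement taken at $\tau_j$.

Let $d=u-v$ and $\tilde d=\min\{t,1\}\,d$. By maximal regularity, $\tilde d\in\mathcal W$. The least-squares solution is an orthogonal projection, so $\|e_{i+1}-\tilde d\|_{\mathcal W}$ is at most the square root of the functional evaluated at $\tilde d$.

The residuals at $\tilde d$ consist of $g(v+\tilde d)-g(v+e_i)$, the noise, and terms supported in $[0,1]$. The last terms are bounded by $C\|d[0]\|$, and $\omega\le e^b$ on $[0,1]$. Hence (19) gives

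$$\|e_{i+1}-\tilde d\|_{\mathcal W}\le\frac{\ell}{\ell_1}\|e_i-\tilde d\|_{\mathcal W}+C\|d[0]\|+C_\varepsilon\bar\xi .$$

Here $\bar\xi$ is the largest noise magnitude in the window. The constants do not depend on the schedule, and $C$ does not depend on $\varepsilon$.

Since $\|\tilde d\|_{\mathcal W}\le C_\varepsilon\|d[0]\|$, after a fixed number $I=I(\varepsilon)$ of iterations the function $w=e_I-\tilde d$ satisfies $\|w\|_{\mathcal W}\le C\|d[0]\|+C_\varepsilon\bar\xi$.

On $[t^*-1,t^*]$ we have $\tilde d=d$ and $\omega\ge e^{b^2/(2\varepsilon)-1/2}$. Moreover,

$$w[t^*]=\int_{t^*-1}^{t^*}e^{A(t^*-t)}\big(w+(t-t^*+1)(\dot w-Aw)\big)dt .$$

By (18) and (19), the new estimate $a^+=(v+e_I)[t^*]$ satisfies

$$\|a^+-u[t^*]\|\le Ce^{-b^2/(2\varepsilon)}\|a-u[0]\|+C_\varepsilon\bar\xi .$$

Fix $\varepsilon$ so that the first coefficient is at most $1/2$.

*Step 4: the observer.* Start with $a_0=\hat u_0$. Applying the update on $[kt^*,kt^*+\tau]$ turns an estimate $a_k$ of $u[kt^*]$ into $a_{k+1}$. Let $\hat u[t]$ be the solution of (1) started from the latest available $a_k$ at time $kt^*$. This prediction covers a time of at most $\tau$, so it multiplies the error by at most $e^{(q^2/4+\ell)\tau}$. Property (P) follows. ◁

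**Proof of Theorem 3(b).** Let $n>m$ attain the minimum in (3). Two negative eigenvalues differ by at least $\pi^2q$, so one of $\mu_n,\mu_m$ is non-negative. Their midpoint therefore satisfies $\mu^\circ\ge-\Delta/2$. If $\Delta=0$, Lemma 1(ii) with $V=0$ proves the claim. Assume from now on that $\Delta>0$.

Any three eigenvalues span an interval of length at least $2q$. Indeed, two of their indices, $i<k$, have $\lambda_i,\lambda_k$ on the same side of $q/2$. If $\lambda_k\ge q/4$, then $|\mu_i-\mu_k|\ge(\lambda_k-\lambda_i)^2\ge\pi^2q/4$. Otherwise $|\mu_i-\mu_k|\ge\pi^2q/2$. Consequently, all eigenvalues other than $\mu_n,\mu_m$ are at distance at least $2q-\Delta/2$ from $\mu^\circ$.

Let $\Pi$ be the projection on $\phi_n,\phi_m$, and let $\Pi'=I-\Pi$. Set $W_1=4\cos(2n\pi x)-1$. Set $W_2=2\cos((n+m)\pi x)$ if $m\ge1$, and $W_2=\phi_n$ if $m=0$. For $V_\alpha=\Delta(W_1\cos\alpha+W_2\sin\alpha)$ we have

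$$\|V_\alpha\|_\infty\le\sqrt{29}\,\Delta,\qquad\Pi V_\alpha\Pi=\Delta\begin{pmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix}.$$

Put $S=A-\mu^\circ+V_\alpha$. For $z\in[0,2\Delta]$, the inverse of $z-\Pi'S\Pi'$ on the range of $\Pi'$ has norm at most $1/(92\Delta)$. The symmetric matrix

$$\mathbf M(\alpha,z)=\Pi S\Pi+\Pi V_\alpha\Pi'(z-\Pi'S\Pi')^{-1}\Pi'V_\alpha\Pi$$

thus differs from $\Pi V_\alpha\Pi$ by at most $\Delta/2+29\Delta/92<\Delta$. Its larger eigenvalue is simple and lies in $(0,2\Delta)$. The corresponding eigenvector is not orthogonal to $(\cos\frac\alpha2,\sin\frac\alpha2)$.

Since $\mathbf M$ is non-increasing in $z$, this eigenvalue equals $z$ for exactly one $z=z(\alpha)$. The function $z(\alpha)$ is continuous and $2\pi$-periodic. Choose the unit eigenvector $w_\alpha$ that has positive inner product with $(\cos\frac\alpha2,\sin\frac\alpha2)$. Then

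$$\psi_\alpha=w_\alpha+(z(\alpha)-\Pi'S\Pi')^{-1}\Pi'V_\alpha w_\alpha$$

is an eigenfunction of $A+V_\alpha$ with eigenvalue $\mu^\circ+z(\alpha)>-\Delta/2$. It is continuous in $\alpha$, and $\psi_{2\pi}=-\psi_0$. Hence $\langle c,\psi_\alpha\rangle=0$ for some $\alpha$. Lemma 1(ii), applied to $V=V_\alpha+\Delta/2\in\mathcal V_{6\Delta}$, completes the proof. ◁

**Proof of Theorem 4.** Suppose that $q\in[Q,2Q]$ and $\Delta(q)<\eta\le Q$. By (3), a minimizing pair $n>m$ has $n$ of order $\sqrt Q$, and $q$ lies within $\eta/(n(n-m))$ of $\lambda_n+\lambda_m$. Summing over the pairs shows that these $q$ have measure at most $C\eta\log Q$. The choice $\eta=2Q/(K\log Q)$ proves the statement about the lower bound.

For the upper bound we use the second-moment method. Write $q=2\pi^2x^2$ and $Q=2\pi^2Y^2$, and let $x\in[Y,2Y]$. For integers $k\in[Y^{0.55},Y^{0.65}]$, define

$$E_k=\{x\in[Y,2Y]:\operatorname{dist}(\sqrt{x^2-k^2},\mathbb Z)\le\delta/k\},\qquad\delta=\frac{K}{C_1\log Y}.$$

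The pair $n=i+k$, $m=i-k$ has gap $8\pi^4ik\,|x^2-k^2-i^2|$. Hence $\Delta\le C\delta q\le Kq/\log q$ on $E_k$, for a suitable absolute constant $C_1$. Uniformly in $k$,

$$|E_k|=(1+o(1))\,2\delta Y/k .$$

Let $k<l$ be two such integers, and put $u=l^2-k^2$ and $w=\delta/k+2\delta/l$. The set $E_l$ is covered by the intervals $|x-\sqrt{i^2+l^2}|\le\delta/l$, where $i$ is an integer in $[(1-o(1))Y,(2+o(1))Y]$. If such an interval meets $E_k$, then

$$\sqrt{i^2+u}=i+j+\tau,\qquad j\in\mathbb Z,\quad|\tau|\le w .$$

Here $j+\tau=(1+o(1))u/(2i)\ge k/(3Y)$, which is much larger than $w$. Therefore $j\ge1$ and

$$(1-o(1))\frac{u}{4Y}\le j\le(1+o(1))\frac{u}{2Y}. \tag{20}$$

For fixed $j$, the identity $i=u/(2(j+\tau))-(j+\tau)/2$ confines $i$ to an interval of length $(1+o(1))wu/j^2$. This length is at least a constant times $\delta Y^{0.05}$, so it tends to infinity. Consequently,

$$|E_k\cap E_l|\le(1+o(1))\,\frac{2\delta}{l}\,wu\sum_jj^{-2},$$

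where the sum runs over (20).

This sum is always at most $CY/u$. If $l\ge k\log Y$, then $u/Y\to\infty$, the sum is $(2+o(1))Y/u$, and $w=(1+o(1))\delta/k$. For these pairs,

$$\frac{|E_k\cap E_l|}{Y}\le(1+o(1))\,\frac{2\delta}{k}\cdot\frac{2\delta}{l}.$$

The remaining pairs contribute at most $C\delta^2\log Y\log\log Y=o(1)$ in total.

For $x$ uniformly distributed in $[Y,2Y]$, the number of sets $E_k$ containing $x$ thus has mean $\Lambda+o(1)$, where $\Lambda=0.2K/C_1$. Its variance is at most $\Lambda+o(1)$. By Chebyshev's inequality, it vanishes with probability at most $1/\Lambda+o(1)$. Returning from $x$ to $q$ changes this proportion by a bounded factor. ◁

## 6. Conclusion and Perspective

We have quantified the smallness condition in the concluding remark of [1]. With one non-local output and large $q$, constant-gain observers require an exponentially small Lipschitz constant. Under (K1) and (K2), and with $\Delta\ge1$, the inter-sample predictor design with the gains (6) attains the best exponent in this class. With the best kernel, a moving-horizon observer tolerates Lipschitz constants of order $q/\log q$ for most $q$, and no observer improves on this order.

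Two questions remain open. The first is the exact constant-gain exponent when the kernel may depend on $q$. The second is whether dynamic linear output injection, which is not covered by (4), suffers the same loss.
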